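\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Regret Bounds for Thompson Sampling\\ with Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the regret bounds of Jiang, Zhao and Li for Thompson Sampling with locally private Bernoulli feedback. The hard step in such bounds is to control the posterior odds that the best arm is underestimated. We bound their mean by one application of the Cauchy--Schwarz inequality and the exact mean of a likelihood ratio, with no case analysis on the number of successes. The proof covers the linear, quadratic and exponential mechanisms together and keeps the stated leading constants. The constants in the remainder terms do not depend on the reward distributions or the privacy budget.
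\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, an agent repeatedly chooses one of $N$ arms and tries to earn nearly as much as the best arm would. Thompson Sampling (TS) draws a value from the posterior of each arm and plays the arm with the largest draw.

Rewards are often personal data, such as purchases or responses to a treatment. Under local differential privacy (LDP), the user randomizes each reward before the agent sees it. Gajane et al.\ \cite{GUK} analyzed TS with randomized response, and Ren et al.\ \cite{Ren} analyzed upper confidence bound algorithms for privatized bounded rewards. Jiang, Zhao and Li \cite[Theorems 2 and 3]{JZL} bounded the regret of TS under three mechanisms that release one bit per reward. We reprove these two theorems.

For non-private Bernoulli bandits, logarithmic regret of TS was proved in \cite{AG12}, and the optimal constant in \cite{KKM,AG13}. The difficulty is that unlucky early rewards can keep the best arm unplayed for a long time. The proof in \cite{JZL} quotes Agrawal and Goyal \cite{AG13} for this step. They estimate the mean reciprocal of a binomial distribution function by separating small from large sample sizes, cutting the sum into four ranges, and applying Je\v{r}\'abek's sharp estimates for partial binomial sums. Jin et al.\ \cite{Jin} obtain better finite-time bounds by adding a lower confidence bound to this four-range argument. A recent analysis of a variant of TS \cite{GWA} also cuts the range of the success count, comparing binomial weights below the cut. Baudry et al.\ \cite{BSH} simplify the analysis by changing the algorithm. We keep the algorithm and write the posterior odds as a ratio of two integrals. After Cauchy--Schwarz, the sum over the success count is evaluated exactly by the binomial theorem.

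Several ingredients are borrowed. The two thresholds, the reduction to posterior odds and the treatment of the suboptimal arm are due to Agrawal and Goyal \cite{AG13,AG17}. Truncating waiting times at the horizon appears in \cite{AG12,Giro}. Restricting the denominator of a posterior to a small set and then using convexity is a standard device in posterior asymptotics \cite{GGV}. Liu and Li \cite{LL} used exact means of inverse posterior probabilities to study the prior sensitivity of TS. We have not found the resulting estimate, Lemma~\ref{lem:odds}, in earlier work.

This work makes two contributions: 1) it replaces the hard step by a direct computation, so that the only external result needed is Hoeffding's inequality; 2) it proves both theorems with $O(\cdot)$ constants that depend only on the slack parameter $\gamma$. By contrast, the $O(1)$ term that \cite{JZL} takes from \cite{AG13} depends on both $\gamma$ and the arm means.

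\section{Model Setup and Problem Formulation}

Arm $i\in\{1,\dots,N\}$ yields independent copies of a reward $X_i\in[0,1]$ with mean $\mu_i$ and variance $\sigma_i^2$. As in \cite{JZL}, we assume $\Delta_i=\mu_1-\mu_i>0$ for all $i\ne1$, and we put $\Delta_{\min}=\min_{i\ne1}\Delta_i$. Let $I_t$ be the arm played in round $t$, and let $N_i(t)$ be the number of plays of arm $i$ in rounds $1,\dots,t$. The cumulative regret is
\[
R(T)=\sum_{i\ne1}\Delta_i\,\E N_i(T).
\]
The agent sees only a privatized version $Y$ of each reward $X$. The mechanism is $\epsilon$-LDP if $\Pr(Y=z\mid X=r)\le e^\epsilon\Pr(Y=z\mid X=r')$ for all $z,r,r'$. Throughout, $\epsilon>0$, logarithms are natural, and $\log_+z=\max\{0,\log z\}$.

\section{LDP-based Bernoulli Mechanisms}

A Bernoulli mechanism is given by a probability function $p:[0,1]\to[0,1]$. On reward $r$, it releases $1$ with probability $p(r)$ and $0$ otherwise. Algorithm~\ref{alg} runs TS on the released bits.

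\begin{algorithm}[ht]
\caption{TS-LDP-B \cite{JZL}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Independently for each arm $j$, draw $\theta_j(t)\sim\mathrm{Beta}(s+1,n-s+1)$, where arm $j$ has so far released $n$ bits, of which $s$ are ones.
\STATE Play $I_t=\arg\max_j\theta_j(t)$ and record the released bit.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The linear, quadratic and exponential probability functions of \cite{JZL} are
\[
\frac{(e^\epsilon-1)r+1}{e^\epsilon+1},\qquad
\frac{(e^\epsilon-1-b)r^2+br+1}{e^\epsilon+1},\qquad
\frac{e^{\epsilon r}}{e^\epsilon+1},
\]
where $0\le b\le2(e^\epsilon-1)$. Each increases from $1/(e^\epsilon+1)$ to $e^\epsilon/(e^\epsilon+1)$, so each mechanism is $\epsilon$-LDP. The bits of arm $i$ are independent Bernoulli variables. We denote their mean and the noisy gap by
\[
\nu_i=\E\,p(X_i),\qquad \Delta_{i,\epsilon}=\nu_1-\nu_i .
\]

\section{Cumulative Regret Bounds}

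Fix $\gamma\in(0,1)$ and put $B=432^2\gamma^{-5}$. We make no attempt to optimize this constant.

\subsection{Problem-dependent bound for the linear probability function}

The first result is Theorem 2 of \cite{JZL}. It is proved in Appendix~\ref{app:lin}.

\begin{thm}\label{thm:lin}
Under the linear probability function, for every $T\ge1$,
\[
R(T)\le(1+\gamma)^2\left(\frac{e^\epsilon+1}{e^\epsilon-1}\right)^2
\left\{\sum_{i\ne1}\frac{\log T}{2\Delta_i}+(1+B)\frac{N}{2\Delta_{\min}}\right\}.
\]
\end{thm}

\noindent\textbf{Proof outline for Theorem \ref{thm:lin}:}
Take a threshold $y$ slightly below $\nu_1$. When arm $i$ is played, either its draw exceeds $y$ or all draws are at most $y$. Hoeffding's inequality counts the rounds of the first kind and gives the leading term. Rounds of the second kind are controlled by the posterior odds that arm 1 lies below $y$. These odds are at most an integral of likelihood ratios, and so have mean $O(n^{-2})$ after $n$ observations.

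\medskip
\noindent\textbf{Remark:}
The same proof gives the sharper Kullback--Leibler constant of \cite{KKM,AG13}. Let $d$ be the Bernoulli relative entropy. In Step 2 of Appendix~\ref{app:lin}, use the Chernoff--Hoeffding bound $F_n(nx)\le e^{-nd(x,y)}$ and put $d(x,y)$ in place of $2(y-x)^2$. Letting $T\to\infty$ and then $\delta\to0$ in \eqref{eq:pulls} gives $\limsup_T\E N_i(T)/\log T\le1/d(\nu_i,\nu_1)$.

\subsection{Problem-dependent bound for non-linear probability functions}

The second result is Theorem 3 of \cite{JZL}. It is proved in Appendix~\ref{app:non}.

\begin{thm}\label{thm:non}
Under any probability function for which $\Delta_{i,\epsilon}>0$ for all $i\ne1$, for every $T\ge1$,
\[
R(T)\le(1+\gamma)^2\sum_{i\ne1}\frac{\log T+1}{2\Delta_{i,\epsilon}^2}\,\Delta_i+Be^{B}N .
\]
\end{thm}

\noindent\textbf{Proof outline for Theorem \ref{thm:non}:}
The bound on $\E N_i(T)$ from Appendix~\ref{app:lin} holds for every mechanism. Its leading term contains $\log(T\Delta_{i,\epsilon}^2)$ in place of $\log T$. When the gap is small, this saving pays for the remainder.

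\medskip
\noindent\textbf{Remark:}
Evaluating $\E\,p(X_i)$ gives the quadratic and exponential cases of \cite{JZL}, in which $\Delta_{i,\epsilon}$ equals
\[
\frac{\{(e^\epsilon-1-b)(\mu_1+\mu_i)+b\}\Delta_i+(e^\epsilon-1-b)(\sigma_1^2-\sigma_i^2)}{e^\epsilon+1}
\qquad\text{and}\qquad
\frac{\E e^{\epsilon X_1}-\E e^{\epsilon X_i}}{e^\epsilon+1},
\]
respectively. Positivity of the noisy gaps is implicit in \cite{JZL}, where $\nu_1$ is identified with $\max_j\nu_j$ and the gaps appear in denominators. It cannot be dropped. Take the quadratic function with $b=0$ and two arms, $X_1\equiv0.6$ and $X_2\sim\mathrm{Bernoulli}(1/2)$. Then $\nu_2>\nu_1$, and \eqref{eq:pulls} with the arms exchanged gives $R(T)=T/10-O(\log T)$.

\section{Conclusion and Future Work}

Both regret bounds follow from one elementary estimate on posterior odds. The remainder constants are uniform over instances but large, especially in Theorem~\ref{thm:non}, so \eqref{eq:pulls} is the better bound for a given instance. We leave the best dependence on $\gamma$ to future work.

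\appendix

\section{Proof for Theorem \ref{thm:lin}}\label{app:lin}

Fix an arm $i$ with $D=\nu_1-\nu_i>0$. Nothing else about the means or the mechanism is used until the last sentence of this appendix. For $0<\delta<D/3$, set
\[
x=\nu_i+\delta,\qquad y=\nu_1-2\delta,\qquad \ell=1+\log T,
\]
so that $0<x<y<1$. Generate the bits of every arm in advance, with the $k$th play of an arm revealing its $k$th bit. Let $S_{j,n}\sim\mathrm{Bin}(n,\nu_j)$ be the sum of the first $n$ bits of arm $j$.

We use Hoeffding's inequality \cite{H}: if $S\sim\mathrm{Bin}(n,\nu)$ and $a>0$, then $\Pr(S\ge n(\nu+a))$ and $\Pr(S\le n(\nu-a))$ are each at most $e^{-2na^2}$.

Let $F_n$ be the distribution function of $\mathrm{Bin}(n,y)$. A variable $\theta\sim\mathrm{Beta}(s+1,n-s+1)$ has the law of the $(s+1)$th smallest of $n+1$ independent uniforms on $[0,1]$, so $\Pr(\theta>y)=F_{n+1}(s)=(1-y)F_n(s)+yF_n(s-1)$. Hence
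\begin{equation}\label{eq:bb}
(1-y)F_n(s)\le\Pr(\theta>y)\le F_n(s).
\end{equation}

Let $q_n$ be the posterior mass of $(y,1]$ for arm 1 after its first $n$ bits, and let $W_n=(1-q_n)/q_n$.

\begin{lem}\label{lem:odds}
For every $n\ge1$,
\[
\text{\rm(a)}\quad \E W_n\le\frac{(1-y)^2}{\delta^4n^2},
\qquad\qquad
\text{\rm(b)}\quad \E\min\{W_n,T\}\le\frac{\ell}{1-y}.
\]
\end{lem}

Part (a) alone suffices if the remainders may depend on the arm means. Part (b) serves only to remove that dependence.

\begin{proof}
(a) Write $S=S_{1,n}$. The posterior density is proportional to $L(u)=u^S(1-u)^{n-S}$. By Cauchy--Schwarz, $\delta^2\le\int_y^{y+\delta}L\cdot\int_y^{y+\delta}1/L$. Therefore
\begin{equation}\label{eq:cs}
W_n=\frac{\int_0^yL(u)\,du}{\int_y^1L(v)\,dv}
\le\frac1{\delta^2}\int_y^{y+\delta}\!\!\int_0^y\frac{L(u)}{L(v)}\,du\,dv .
\end{equation}
In this domain $u\le v$, $\nu_1-v\ge\delta$ and $v(1-v)\le1-y$. With $c=\delta/(1-y)$, the binomial theorem gives
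\[
\E\frac{L(u)}{L(v)}
=\left(\nu_1\frac uv+(1-\nu_1)\frac{1-u}{1-v}\right)^n
=\left(1-\frac{(v-u)(\nu_1-v)}{v(1-v)}\right)^n
\le e^{-nc(v-u)} .
\]
The integral of $e^{-nc(v-u)}$ over the whole quadrant $u\le y\le v$ is $(nc)^{-2}$. Taking means in \eqref{eq:cs} proves (a).

(b) Since $\nu_1>y$, we have $\Pr(S\le s)\le F_n(s)$ for all $s$. Thus $F_n(S)$ is a $p$-value: $\Pr(F_n(S)\le\alpha)\le\alpha$ for all $\alpha>0$. By \eqref{eq:bb}, $q_n\ge(1-y)F_n(S)$, so
\[
\Pr(W_n>w)=\Pr\Big(q_n<\frac1{1+w}\Big)\le\frac1{(1-y)(1+w)} .
\]
Integrate over $0\le w\le T$ and use $\log(1+T)\le\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
Let $\Pr_t$ denote probability given all the bits, revealed or not, and all draws before round $t$. Under $\Pr_t$, the $\theta_j(t)$ are still independent with the laws in Algorithm~\ref{alg}, because they use fresh randomness. If $I_t=i$, then either all draws are at most $y$ or $\theta_i(t)>y$. We count the two kinds of rounds as in \cite{AG13}.

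\medskip
\noindent\textbf{Step 1: all draws are at most $y$.}
Let $Z_n$ be the number of such rounds $t\le T$ with $N_1(t-1)=n$. Put $M_t=\max_{j\ne1}\theta_j(t)$. On the event $N_1(t-1)=n$, independence gives
\[
\Pr\nolimits_t\big(\theta_1(t)\le y,\ M_t\le y\big)
=W_n\Pr\nolimits_t\big(\theta_1(t)>y,\ M_t\le y\big)
\le W_n\Pr\nolimits_t(I_t=1).
\]
At most one round has both $N_1(t-1)=n$ and $I_t=1$, and $W_n$ is a function of the bits. Summing over $t$ thus gives $\E[Z_n\mid\text{bits}]\le W_n$. Also $Z_n\le T$, so $\E Z_n\le\E\min\{W_n,T\}$. We have $W_0=y/(1-y)\le1/(2\delta)$. For $n\ge1$ we apply Lemma~\ref{lem:odds} and compare the sum with an integral:
\[
\sum_{n\ge0}\E Z_n
\le\frac1{2\delta}+\int_0^\infty\min\left\{\frac{\ell}{1-y},\frac{(1-y)^2}{\delta^4z^2}\right\}dz
=\frac1{2\delta}+\frac{2\sqrt{(1-y)\ell}}{\delta^2}.
\]

\noindent\textbf{Step 2: $I_t=i$ and $\theta_i(t)>y$.}
Put $m=\log_+(TD^2)/\big(2(y-x)^2\big)$ and write $n=N_i(t-1)$. Each value of $n$ occurs at most once among the plays of arm $i$. So at most $m+1$ plays have $n\le m$. By Hoeffding's inequality, the mean number of plays with $n>m$ and $S_{i,n}>nx$ is at most $\sum_{k\ge1}e^{-2k\delta^2}\le1/(2\delta^2)$. In any round with $n>m$ and $S_{i,n}\le nx$, \eqref{eq:bb} and Hoeffding's inequality give
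\[
\Pr\nolimits_t(\theta_i(t)>y)\le F_n(nx)\le e^{-2n(y-x)^2}\le\frac1{TD^2}.
\]
These rounds contribute at most $1/D^2$ in total.

\medskip
\noindent\textbf{Step 3: combining.}
Since $\delta<D/3\le1/3$, the terms $1/(2\delta)$, $1$, $1/(2\delta^2)$ and $1/D^2$ add up to at most $1/\delta^2$. As $\ell\ge1$, Steps 1 and 2 give
\begin{equation}\label{eq:pulls}
\E N_i(T)\le\frac{\log_+(TD^2)}{2(D-3\delta)^2}+\frac{3\sqrt{\ell}}{\delta^2}.
\end{equation}
Take $\delta=\gamma D/12$. We have $(1-\gamma/4)^{-2}\le(1-\gamma/2)^{-1}\le1+\gamma$, and $864\sqrt\ell/\gamma^2\le\gamma\ell+B$ by the AM--GM inequality. Hence
\begin{equation}\label{eq:final}
2D^2\,\E N_i(T)\le(1+\gamma)\log_+(TD^2)+\gamma\ell+B\le(1+\gamma)^2\ell+B .
\end{equation}
The right side is at most $(1+\gamma)^2(\log T+1+B)$. Under the linear probability function $D=\frac{e^\epsilon-1}{e^\epsilon+1}\Delta_i$, so multiplying by $\Delta_i/(2D^2)$ and summing over $i\ne1$ proves the theorem.
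\end{proof}

\section{Proof for Theorem \ref{thm:non}}\label{app:non}

\begin{proof}
Let $i\ne1$ and $D=\Delta_{i,\epsilon}$. Since $\Delta_i\le1$, it suffices to show that
\[
\E N_i(T)\le(1+\gamma)^2\frac{\ell}{2D^2}+Be^B .
\]
If $TD^2<1$, this follows from $N_i(T)\le T$: either $T\le2$, or $\ell\ge2$ and $T<\ell/(2D^2)$. So let $TD^2\ge1$. If $D^2\ge e^{-B}$, it follows from \eqref{eq:final}, because $B/(2D^2)\le Be^B$. If $D^2<e^{-B}$, then $\log_+(TD^2)\le\log T-B$, and the first inequality in \eqref{eq:final} gives $2D^2\,\E N_i(T)\le(1+2\gamma)\ell\le(1+\gamma)^2\ell$.
\end{proof}

\end{document}
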